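# A Convergence Framework for Augmented Lagrangian Predictive Coding in Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented Lagrangian Predictive Coding (PC-ALM) is a recent substitute for backpropagation (BP) in which all layers relax in parallel and communicate only with their neighbors. It provably reaches the BP gradient in linear networks, and its authors left the nonlinear case open. Three questions arise: 1) whether it converges, 2) how its penalty must scale with depth, and 3) whether its fast credit propagation survives the nonlinearity. We address them by controlling the multipliers through the primal steps, with one backward and one forward sweep. Consider a network of depth $L$ with layer curvature $M$, loss gradient of norm $G$, and bounded Jacobian products. Throughout the linear stability range of step sizes, PC-ALM converges linearly to the BP signal once the penalty exceeds a threshold whose depth-dependent part is of order $GML^2$. This order is necessary for stability. For ReLU networks the penalty must instead grow with the inverse distance to a kink, and every fixed penalty fails on an interval of inputs. Finally, a fixed time average of the iterates is $\varepsilon$-accurate in every layer after $O(L\log(1/\varepsilon))$ iterations, which is optimal in $L$. For residual networks with branch scale $1/L$, this needs only a penalty independent of depth, even where the fixed point is unstable.

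## 1 Introduction

Deep networks are usually trained by BP, whose backward pass visits the layers in a strict order. Biological circuits and many forms of distributed hardware cannot easily enforce this order, which motivates learning rules based on local relaxation. Predictive Coding (PC) is a prominent example [3]. It treats hidden activities as free variables and penalizes their disagreement with the layer equations. At any finite penalty, however, its equilibrium generally gives a biased gradient.

Seely and Gould [2] remove this bias by giving every layer a Lagrange multiplier. Their method, PC-ALM, matches BP in experiments with tanh and ReLU networks of depth up to 128. Their convergence proof and their analysis of credit waves assume identity activations and no biases, and they state that a guarantee for the nonlinear setting is open [2, Appendix I]. There are three obstacles. **1. Nonconvex constraints in every layer.** The multipliers interact with the curvature of the activations, and for ReLU the update is discontinuous. **2. Weak damping in deep networks.** The slowest mode loses only a fraction of order $L^{-2}$ of its energy per iteration, so a little negative curvature can destabilize it. **3. Short inference budgets.** The appeal of PC-ALM is that credit crosses the network in about $L$ iterations. An asymptotic theorem says nothing on that time scale.

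Our analysis is related to the dlADMM method of Wang, Li and Zhao [1]. They keep a multiplier on the output layer only. They read it off the primal optimality condition, so that primal descent pays for dual ascent, and they exchange information through a backward and a forward sweep. Like them, we control the multipliers through the primal steps. Our two sweeps are backward and forward substitutions in the proof. The backward sweep recovers all $L$ multipliers from the primal step, and the forward sweep recovers all activities from the dual step. Used at a single iteration, the sweeps turn descent into linear convergence. Used over a time window, in which the steps telescope, they show that averages are accurate long before the iterates settle. The contributions are as follows:

- We prove that PC-ALM converges linearly to the BP signal in nonlinear networks with biases, including tanh and ReLU networks, in the whole linear stability range of step sizes. For smooth networks with a Lipschitz loss and small steps, it converges from every initial state.
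- We show that the penalty order $GML^2$ is necessary for stability. We also give a ReLU network on which no penalty yields convergence for all inputs.
- We prove that a local time average recovers the BP signal in $O(L\log(1/\varepsilon))$ iterations. The iterates themselves relax on the time scale $L^2$.
- For residual networks with branch scale $1/L$, we show that the average needs only a depth-independent penalty. Both stability and ordinary PC can require a penalty of order $L$.

Section 2 reviews earlier work, and Section 3 describes the algorithm. Section 4 contains the convergence results, Section 5 gives examples that show their limits, and Section 6 concludes. The remaining proofs are in the supplementary materials.

## 2 Related Work

Three lines of research are relevant.

**Predictive coding and local learning:** PC and equilibrium propagation approach BP when the loss perturbs the network weakly [3], [4]. In linear networks, the PC energy at equilibrium is a rescaled squared loss [5], and its width and depth limits are studied in [6]. The closest work to ours is the linear theory of PC-ALM [2]. Prada et al. [7] observe that their method shares its stationarity equation with PC-ALM, but their dynamics are different. We know of no convergence theorem for nonlinear PC-ALM.

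**Multiplier methods for deep learning:** LeCun [8] identified BP signals with Lagrange multipliers. Auxiliary activities are used for training in [9], [10] and [1], where the hidden constraints are only penalized. Zeng et al. [11] keep all multipliers and prove convergence of an ADMM for smooth activations, with penalties that grow exponentially across the layers. These methods solve layer subproblems in sequence, so their analyses do not apply to the parallel gradient steps of PC-ALM.

**Primal-dual gradient methods:** The iteration goes back to Arrow, Hurwicz and Uzawa [12] and to Platt and Barr [13]. Local convergence for smooth problems with a large penalty and small steps is classical [14], but gives no explicit dependence on depth. We borrow several devices from this literature. Our Lyapunov function combines the quadratic form conserved by alternating descent and ascent [15] with a cross term as in [16]. Our global argument uses the sum of a primal gap and a dual gap [17], [18]. The fact that averaging over a long enough window halves the error also underlies restarted primal-dual methods [19].

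## 3 The PC-ALM Algorithm

Section 3.1 describes the algorithm for a general network. Sections 3.2 and 3.3 quantify the nonlinearity of two standard architectures.

### 3.1 The Generic PC-ALM Algorithm

| Notation | Description |
|---|---|
| $L$ | Number of layers |
| $f_l$ | Map of layer $l$, including weights and biases |
| $h_l,\ \lambda_l,\ r_l$ | Activity, multiplier and residual of layer $l$ |
| $R$ | Loss, including the linear readout and the label |
| $\rho,\ \eta,\ \alpha$ | Penalty, primal step and dual step, all positive |
| $h^*,\ \lambda^*$ | Forward pass and BP signal |

*Table 1: Main notation.*

We write $|\cdot|$ for the Euclidean or operator norm within a layer. For a vector $e$ made of layer blocks, $\|e\|$ is its Euclidean norm, $\|e\|_1=\sum_l|e_l|$, and $\|e\|_\infty=\max_l|e_l|$.

Each $f_l$ is locally Lipschitz. The matrix $Df_l$ is defined everywhere and equals the derivative almost everywhere. For ReLU we use slope zero at the kink. The weights and the input $h_0=x$ are fixed during inference.

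**Problem 1 (Inference).**
$$\min_h R(h_L)\quad\text{s.t.}\quad r_l(h):=h_l-f_l(h_{l-1})=0\quad(l=1,\dots,L).$$

Its augmented Lagrangian is
$$\mathcal L_\rho(h,\lambda)=R(h_L)+\langle\lambda,r(h)\rangle+(\rho/2)\|r(h)\|^2 .$$
The constraint Jacobian acts by $(J(h)e)_l=e_l-Df_l(h_{l-1})e_{l-1}$, where $e_0=0$. We regard $\nabla R(h)$ as a vector supported on block $L$.

The only feasible point is the forward pass $h^*$. Put
$$A_l=Df_l(h^*_{l-1}),\qquad J=J(h^*),\qquad \lambda^*=-J^{-T}\nabla R(h^*).$$
Then $-\lambda^*_l$ is the gradient with respect to $h_l$ that BP computes. Consequently, the weight gradient of $\mathcal L_\rho$ at $(h^*,\lambda^*)$ is the BP weight gradient. The purpose of inference is to find $\lambda^*$ by local updates.

**Algorithm 1: PC-ALM inference [2]**

1. Start from $h^0=h^*$ and $\lambda^0=0$. We call this the standard start.
2. For $k=0,1,\dots$, update all layers in parallel:
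$$h^{k+1}=h^k-\eta\big(\nabla R(h^k)+J(h^k)^T(\lambda^k+\rho\, r(h^k))\big),$$
$$\lambda^{k+1}=\lambda^k+\alpha\, r(h^{k+1}).$$

We also introduce an averaged output, which leaves these dynamics unchanged. For a window length $T_0$, define the moving average of a sequence by
$$(\mathcal Ay)^k=\frac1{T_0}\sum_{i=0}^{T_0-1}y^{k+i}.$$
For an integer $m\ge2$, set
$$\bar h=(\mathcal A^mh)^0,\qquad \bar\lambda=(\mathcal A^m\lambda)^0. \tag{1}$$
This takes at most $T=mT_0$ iterations. Each neuron only accumulates its own values with fixed time weights.

We measure the nonlinearity of layer $l\ge2$ by
$$o_l(t)=\sup_{|u|\le t}|Df_l(h^*_{l-1}+u)-A_l|,$$
and that of the network by $\omega(\delta)=\big(L\sum_{l\ge2}o_l(\delta)^2\big)^{1/2}$.

### 3.2 The Application to Multi-Layer Perceptrons

Let $f_l(h)=\sigma(W_lh+b_l)$ with $|W_l|\le B$. For tanh, $o_l(t)\le B^2t$. For ReLU, $o_l(t)=0$ whenever $Bt$ is smaller than the absolute value of every preactivation of layer $l$ in the forward pass.

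### 3.3 The Application to Residual Networks

Let $f_l(h)=h+\vartheta\, U_l\sigma(W_lh+b_l)$, with branch scale $\vartheta$ and $|U_l|,|W_l|\le B$. Both activations satisfy $o_l(t)\le\vartheta B^2$, and tanh also satisfies $o_l(t)\le\vartheta B^3t$.

Now take $\vartheta=1/L$. Every product of consecutive layer Jacobians has norm at most $\exp(B^2)$. For tanh, $\omega(\delta)\le B^3\delta$. For ReLU, $\omega(\delta)\le B^2\sqrt{\pi(\delta)}$, where $\pi(\delta)$ is the fraction of layers that have a preactivation in $[-B\delta,B\delta]$.

## 4 Convergence Analysis

Section 4.1 lists the assumptions. Section 4.2 states three properties of the iteration and derives the convergence theorems.

### 4.1 Assumptions

**Assumption 1 (Loss and Signal Propagation).** The loss $R$ is convex, $\nabla R$ is $H$-Lipschitz, and $|\nabla R(h^*)|\le G$, where $G,H>0$. Moreover, $|A_j\cdots A_{i+1}|\le\Gamma$ for all $1\le i\le j\le L$, where the empty product is the identity.

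The squared and cross-entropy losses qualify. Every network has a finite $\Gamma$, which stays bounded in depth when gradients do not explode. Note that $\|J\|\le1+\Gamma$ and $\|\lambda^*\|\le\Gamma G\sqrt L$.

**Assumption 2 (Step Sizes).** With $s=\eta\rho$ and $a=\alpha/\rho$, there is $\gamma\in(0,1)$ such that
$$s(2+a)\|J\|^2\le4(1-\gamma).$$

This is exactly the stability range for a linear network with a linear loss. Indeed, a singular value $\varsigma$ of $J$ then contributes the characteristic polynomial $t^2-(2-s(1+a)\varsigma^2)t+1-s\varsigma^2$. Its roots lie in the open unit disc if and only if $s(2+a)\varsigma^2<4$. In particular, the dual step may be as large as the penalty.

**Assumption 3 (Nonlinearity).** One of the following holds for all $l\ge2$.

- (a) There are $M\ge0$ and $\delta_0\in(0,\infty]$ with $o_l(t)\le Mt$ for $t\le\delta_0$.
- (b) There is $K$ with $o_l(t)\le K/L$ for all $t$.

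Case (a) covers tanh networks, with $\delta_0=\infty$. It also covers ReLU networks with no zero preactivation, with $M=0$ and $1/M=\infty$. Case (b) covers residual networks with branch scale $1/L$, however close the kinks are.

Throughout, $C$ and $c$ are positive constants that depend only on $s,a,\gamma,\Gamma$, and on $K$ in case (b). Their values may change from line to line. They do not otherwise depend on the depth, the widths or the penalty.

### 4.2 Key Properties

We first separate the linear part of Algorithm 1. Define the errors
$$e^k=h^k-h^*,\qquad v^k=(\lambda^k-\lambda^*)/\rho,\qquad z^k=(e^k,v^k).$$
With $\mu^k=\lambda^k/\rho+r(h^k)$, define the remainders
$$n^k=r(h^k)-Je^k,\qquad w^k=(J(h^k)-J)^T\mu^k,\qquad d^k=\frac{\nabla R(h^k)-\nabla R(h^*)}{\rho}.$$
Since $\nabla R(h^*)+J^T\lambda^*=0$, the iteration is exactly
$$z^{k+1}=Sz^k+F^k. \tag{2}$$
Here the linear map $S$ and the forcing $F^k$ are
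$$S(e,v)=(e',\,v+aJe'),\qquad e'=e-sJ^T(v+Je),$$
$$F^k=(p^k,\ aJp^k+an^{k+1}),\qquad p^k=-s(d^k+w^k+J^Tn^k).$$
Finally, let $Q(z)=\|Je\|^2+\|J^Tv\|^2$, let $Q_k=Q(z^k)$, and put
$$N_k=|\langle e^k,w^k\rangle|+|\langle v^k,n^{k+1}\rangle|+\|w^k\|^2+\|n^k\|^2+\|n^{k+1}\|^2 .$$

**Property 1 (Descent).** There is a quadratic form $V$ with $c\|z\|^2\le V(z)\le C\|z\|^2$ such that
$$V(z^{k+1})+cQ_k+(\rho/H)\|d^k\|^2\le V(z^k)+CN_k .$$

Thus a convex loss adds damping. Only the activations, through $N_k$, can increase $V$.

**Property 2 (Remainder Bound).** Let $Z\ge\|z^k\|+\|\lambda^*\|/\rho$. Under Assumption 3(a), if $Z\le c\min(\delta_0,1/M)$, then
$$N_k\le CM\min\big(ZL^{3/2}Q_k,\ Z^{5/2}Q_k^{1/4}\big),\qquad \|F^k\|_1\le C(\|d^k\|+MZ^2).$$
Under Assumption 3(b), for every $\delta>0$,
$$N_k\le \frac{CZ^2}{L},\qquad \|F^k\|_1\le C\Big(\|d^k\|+\frac{Z\,\omega(\delta)}{\sqrt L}+\frac{Z^2}{L\delta}\Big).$$

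The first bound on $N_k$ can be absorbed by the descent at every iteration. The other two limit the growth of $V$ over $O(L)$ iterations.

**Property 3 (Averaging Bound).** There is a constant $C_0\ge1$ such that, for $T_0=\lceil C_0L\rceil$, $m\ge2$ and $T=mT_0$,
$$\|(\mathcal A^mz)^0\|_\infty\le C\Big(\frac{2^{-m}\|z^0\|}{\sqrt L}+\Phi\Big),\qquad \Phi=\frac1L\sum_{k<T}\|F^k\|_1 .$$

Property 3 bounds the error in every layer, although it only needs the forcing to be small on average. This allows a few layers to cross their kinks.

**Theorem 1.** Under Assumptions 1–3, Properties 1–3 hold for every initial state whenever $\rho\ge CH$.

*Proof.* See the supplementary materials. ∎

The next theorem gives the guarantee asked for in [2].

**Theorem 2 (Convergence).** Let Assumptions 1, 2 and 3(a) hold, and let
$$\rho\ge C\big(H+GML^2+G\sqrt L/\delta_0\big).$$
Use the standard start, or any start with
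$$\|h^0-h^*\|+\|\lambda^0\|/\rho\le c\min\big(\delta_0,\,1/(ML^{3/2})\big).$$
Then $(h^k,\lambda^k)\to(h^*,\lambda^*)$, and $\|z^k\|^2\le C(1-c/L^2)^k\|z^0\|^2$.

*Proof.* The form $V$ is equivalent to $\|z\|^2$. Hence there is a constant $C_1$ such that $V(z^k)\le V(z^0)$ implies
$$\|z^k\|+\|\lambda^*\|/\rho\le Z:=C_1\big(\|z^0\|+\|\lambda^*\|/\rho\big).$$
Since $\|\lambda^*\|\le\Gamma G\sqrt L$, suitable constants in the hypotheses make $Z$ as small a multiple of $\min(\delta_0,1/(ML^{3/2}))$ as we wish.

Suppose $V(z^k)\le V(z^0)$. Property 2 gives $N_k\le CMZL^{3/2}Q_k$, so the term $CN_k$ in Property 1 is at most half of the term $cQ_k$. By Lemma 1 in the supplementary materials, $\|z^k\|^2\le\Gamma^2L^2Q_k$. Therefore $V(z^{k+1})\le(1-c/L^2)V(z^k)$, and induction completes the proof. ∎

For smooth networks, smaller steps remove the restriction on the initial state.

**Theorem 3 (Global Convergence).** Let $R$ and all $f_l$ be twice continuously differentiable, with $|D^2f_l|\le M$. Suppose Assumption 1 holds with the bounds $G$ and $\Gamma$ valid at all activities $h$, and let $\rho>\Gamma^3GML^2$. Then for every $(h^0,\lambda^0)$ there are $\eta_0,c_0>0$ such that PC-ALM converges linearly to $(h^*,\lambda^*)$ whenever $\eta\le\eta_0$ and $\alpha\le c_0\eta$.

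*Proof.* See the supplementary materials. ∎

For example, Theorem 3 applies to the tanh networks of Section 3 with the cross-entropy loss. Our last positive result concerns short budgets.

**Theorem 4 (Convergence Rate of the Average).** Let Assumptions 1 and 2 hold, and use the standard start. Form the output (1) with $T_0$ as in Property 3, which takes $O(mL)$ iterations. Put
$$\mathrm{Err}=\frac1G\max_l\big(|\bar\lambda_l-\lambda^*_l|+\rho|\bar h_l-h^*_l|\big).$$

(a) Under Assumption 3(a), if $\rho\ge C(H+mGML^{5/4}+G\sqrt L/\delta_0)$, then
$$\mathrm{Err}\le C\big(2^{-m}+\sqrt{mH/\rho}+mGML/\rho\big).$$

(b) Under Assumption 3(b), if $\rho\ge CH$, then for every $\delta>0$,
$$\mathrm{Err}\le C2^{-m}+\exp(Cm)\Big(\sqrt{H/\rho}+\omega(\delta)+\frac{G}{\rho\delta}\Big).$$

*Proof.* See the supplementary materials. ∎

In both cases, a sufficiently large penalty gives error $\varepsilon$ after $O(L\log(1/\varepsilon))$ iterations.

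In case (b), take $\delta=\sqrt{G/\rho}$. For tanh residual networks, a penalty polynomial in $1/\varepsilon$ then suffices at every depth and width. For ReLU, the penalty is independent of depth provided that $\pi(\delta)\to0$ as $\delta\to0$, uniformly in depth. No lower bound on the smallest preactivation is needed.

| Tanh architecture | $M$ | Penalty for convergence | Penalty for an accurate average |
|---|---|---|---|
| Multi-layer perceptron | $1$ | $L^2$ | $L^{5/4}$ |
| Residual, scale $L^{-1/2}$ | $L^{-1/2}$ | $L^{3/2}$ | $L^{3/4}$ |
| Residual, scale $L^{-1}$ | $L^{-1}$ | $L$ | $1$ |

*Table 2: Sufficient orders in $L$, for fixed accuracy and bounded $B,G,H,\Gamma$.*

## 5 Examples

The following exact calculations show why conditions on the penalty are needed.

### 5.1 Examples on Tanh Networks

**Theorem 5 (Instability).** For all $G,M>0$ and $L\ge2$, there is a tanh residual network satisfying Assumptions 1 and 3(a), with $\Gamma=1$, $\delta_0=\infty$ and a linear loss, that has the following property. If $\rho\le GML^2/7$, then the unique fixed point of PC-ALM is linearly unstable for all $\eta,\alpha>0$.

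*Proof.* Let
$$\varphi(t)=\tfrac12\big(\tanh(1+t)+\tanh(1-t)\big)-\tanh1 .$$
Then $\varphi(0)=\varphi'(0)=0$, $\varphi''(0)<-0.63$, and $|\varphi'|,|\varphi''|\le1$.

For $l<L$, let $f_l(\xi,\zeta)=(\xi+M\varphi(\zeta),\zeta)$. The last layer keeps only the first coordinate of this map. Take the input $(0,0)$ and the loss $R=G\xi_L$. Any fixed point has $r(h)=0$ and hence equals $(h^*,\lambda^*)$. Here $h^*=0$, the multipliers of the $\xi$ constraints equal $-G$, and the multipliers $\nu$ of the $\zeta$ constraints vanish.

Put $\kappa=-GM\varphi''(0)>0.63\,GM$. Let $E$ be the difference matrix of order $L-1$, so that $(E\zeta)_l=\zeta_l-\zeta_{l-1}$ with $\zeta_0=0$. Because $\varphi'(0)=0$, the variables $(\zeta,\nu)$ decouple in the linearization:
$$\zeta^+=\zeta+\eta\kappa\zeta-\eta E^T(\nu+\rho E\zeta),\qquad \nu^+=\nu+\alpha E\zeta^+ .$$
The test vector $\zeta_l=l$ shows that the smallest singular value $\varsigma$ of $E$ satisfies
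$$\varsigma^2\le\frac{6}{L(2L-1)}\le\frac4{L^2}.$$
Its right and left singular vectors span an invariant plane. On this plane the map has determinant $1+\eta(\kappa-\rho\varsigma^2)$. This exceeds one, since $\rho\varsigma^2\le4GM/7<\kappa$. So some eigenvalue has modulus greater than one. ∎

**Convergence:** Theorem 2 yields a stable fixed point, so its term $GML^2$ is sharp. With $M=1/L$, the example also satisfies Assumption 3(b), with $K=1$ and $\omega(\delta)\le\delta$. For any fixed penalty it becomes unstable as the depth grows, while the error bound of Theorem 4(b) stays the same.

**Efficiency:** With $M=0$, the determinant above is at least $1-4s/L^2$. Hence the factor $1-c/L^2$ in Theorem 2 has the right order. From the standard start, induction shows that $h^k_l=h^*_l$ and $\lambda^k_l=0$ for all $l\le L-k$. The first layer therefore receives no signal before iteration $L$, and the iteration count in Theorem 4 is optimal in $L$.

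**Comparison with PC:** Ordinary PC is the case $\alpha=0$. For a scalar identity chain with loss $\frac12(h_L-y)^2$, its equilibrium signal is $\rho r_l=\lambda^*_l/(1+L/\rho)$, an instance of the rescaling in [5]. PC thus needs a penalty of order $L$ to reproduce the BP signal.

### 5.2 Examples on ReLU Networks

**Theorem 6 (Divergence).** Let $L=2$, $f_1(x)=x$, $f_2(h)=\max(h,0)/10$ and $R(h_2)=h_2$. For any $\rho>0$, the steps $\eta=1/\rho$ and $\alpha=\rho$ satisfy Assumption 2. Nevertheless, for every input $0<x\le3/(40\rho)$, PC-ALM does not converge from the standard start.

*Proof.* We have $s=a=1$ and $3\|J\|^2\le3(1.1)^2<4$. Put
$$X^k=10\rho h_1^k,\qquad X^*=10\rho x\in(0,3/4],\qquad \Lambda^k=10\lambda_1^k,\qquad g^k=\lambda_2^k+\rho r_2(h^k).$$
Then $g^0=0$, and $g^k=2\lambda_2^k-\lambda_2^{k-1}$ for $k\ge1$. Algorithm 1 becomes
$$\Lambda^{k+1}=\mathbf 1\{X^k>0\}\,g^k,\qquad X^{k+1}=X^*+\Lambda^{k+1}-\Lambda^k,$$
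$$\lambda_2^{k+1}=-1+\big(\max(X^k,0)-\max(X^{k+1},0)\big)/100 .$$
Thus $\Lambda^1=0$, $X^1=X^*$ and $g^1=-2$. For $k\ge2$, as long as $X^0,\dots,X^k\le3$, the last equation gives $|g^k+1|\le0.09$.

Suppose $k$ is odd, $\Lambda^k=0$, $X^k>0$, and $X^0,\dots,X^k\le3$. Then $g^k\in[-2,-0.91]$, so
$$\Lambda^{k+1}=g^k,\qquad X^{k+1}=X^*+g^k<0,\qquad \Lambda^{k+2}=0,\qquad X^{k+2}=X^*-g^k\in(0,3).$$
By induction, $\lambda_1^k=0$ for odd $k$, and $\lambda_1^k\le-0.091$ for even $k\ge2$. ∎

The network is differentiable at each of these forward passes. Hence the dependence on $1/\delta_0$ in Theorem 2 cannot be removed.

## 6 Conclusion

PC-ALM computes the BP signal in nonlinear networks when its penalty is large enough. For smooth layers, the worst-case stability threshold has order $GML^2$. For ReLU layers, convergence depends on the distance to the nearest kink, and no fixed penalty works for all inputs. A local time average is accurate after a number of iterations linear in depth. In residual networks with branch scale $1/L$, it needs only a depth-independent penalty. We have not optimized the constants, and we do not know whether the factor $L^{5/4}$ in Theorem 4(a) or the factor $\sqrt L$ in the ReLU threshold is necessary.

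## References

[1] J. Wang, H. Li, and L. Zhao, "A convergent ADMM framework for efficient neural network training," arXiv:2112.11619, 2021.

[2] J. Seely and J. Gould, "Augmented Lagrangian predictive coding," arXiv:2605.31022, 2026.

[3] J. Whittington and R. Bogacz, "An approximation of the error backpropagation algorithm in a predictive coding network with local Hebbian synaptic plasticity," *Neural Computation*, 2017.

[4] B. Scellier and Y. Bengio, "Equilibrium propagation: Bridging the gap between energy-based models and backpropagation," *Frontiers in Computational Neuroscience*, 2017.

[5] F. Innocenti, E. M. Achour, R. Singh, and C. L. Buckley, "Only strict saddles in the energy landscape of predictive coding networks?" *NeurIPS*, 2024.

[6] F. Innocenti, E. M. Achour, and R. Bogacz, "On the infinite width and depth limits of predictive coding networks," arXiv:2602.07697, 2026.

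[7] B. Prada, S. Matsumoto, and A. A. Mali, "SpatialPC: Deep computation with sublinear local credit propagation," arXiv:2610.36139, 2026.

[8] Y. LeCun, "A theoretical framework for back-propagation," *Connectionist Models Summer School*, 1988.

[9] M. Carreira-Perpiñán and W. Wang, "Distributed optimization of deeply nested systems," *AISTATS*, 2014.

[10] G. Taylor, R. Burmeister, Z. Xu, B. Singh, A. Patel, and T. Goldstein, "Training neural networks without gradients: A scalable ADMM approach," *ICML*, 2016.

[11] J. Zeng, S.-B. Lin, Y. Yao, and D.-X. Zhou, "On ADMM in deep learning: Convergence and saturation-avoidance," *JMLR*, 2021.

[12] K. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*, Stanford University Press, 1958.

[13] J. Platt and A. Barr, "Constrained differential optimization," *NIPS*, 1987.

[14] D. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, 1982.

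[15] J. Bailey, G. Gidel, and G. Piliouras, "Finite regret and cycles with fixed step-size via alternating gradient descent-ascent," *COLT*, 2020.

[16] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Systems Letters*, 2019.

[17] M. Hong and Z.-Q. Luo, "On the linear convergence of the alternating direction method of multipliers," *Mathematical Programming*, 2017.

[18] J. Yang, N. Kiyavash, and N. He, "Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems," *NeurIPS*, 2020.

[19] D. Applegate, O. Hinder, H. Lu, and M. Lubin, "Faster first-order primal-dual methods for linear programming using restarts and sharpness," *Mathematical Programming*, 2023.

[20] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

# Supplementary Materials

## Lemmas for the Proofs of Properties

**Lemma 1 (Backward and Forward Sweeps).** For every $z=(e,v)$:

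1. $\|e\|_\infty\le\Gamma\|Je\|_1$ and $\|v\|_\infty\le\Gamma\|J^Tv\|_1$. Hence $\|e\|_\infty^2\le\Gamma^2LQ(z)$ and $\|z\|^2\le\Gamma^2L^2Q(z)$.
2. $\|e\|_\infty^2\le C\|e\|\,\|Je\|$.
3. $\|z\|_\infty\le C\|(I-S)z\|_1$. In particular, $I-S$ is invertible.

*Proof.* Backward and forward substitution give
$$v_l=\sum_{j\ge l}(A_j\cdots A_{l+1})^T(J^Tv)_j,\qquad e_l=\sum_{i\le l}A_l\cdots A_{i+1}(Je)_i .$$
Part 1 follows from Assumption 1 and the Cauchy–Schwarz inequality.

For part 2, let $e\ne0$ and fix an integer $j\ge1$. Forward substitution from any index $i$ with $\max(0,l-j)\le i\le l$ gives
$$|e_l|\le\Gamma|e_i|+\Gamma\sqrt j\,\|Je\|.$$
One of these indices has $|e_i|\le\|e\|/\sqrt j$. If $l\le j$, the index $i=0$ serves. Now choose $j=\lceil\|e\|/\|Je\|\rceil$. Since $\|J\|\le1+\Gamma$, we have $j\le C\|e\|/\|Je\|$, and part 2 follows.

For part 3, write $(I-S)z=(p,q)$. By the definition of $S$,
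$$Je=Jp-q/a,\qquad J^Tv=p/s-J^TJe .$$
Both $J$ and $J^T$ have norm at most $1+\Gamma$ with respect to $\|\cdot\|_1$. Part 1 now gives the claim. ∎

**Lemma 2 (Linear Descent).** For a sufficiently small constant $\theta>0$, the form
$$V(z)=\frac{\|e\|^2}{s}+\frac{\|v\|^2}{a}-(1-\theta)\langle v,Je\rangle-\frac12\|Je\|^2$$
satisfies $c\|z\|^2\le V(z)\le C\|z\|^2$ and $V(Sz)\le V(z)-cQ(z)$. In particular, $\|S^k\|\le C$ for all $k\ge0$.

*Proof.* Let $V_0$ be the form with $\theta=0$. Completing the square gives
$$V_0(z)=\frac{\|e\|^2}{s}-\frac{2+a}{4}\|Je\|^2+\frac1a\Big\|v-\frac a2Je\Big\|^2 .$$
By Assumption 2, the first two terms sum to at least $\gamma\|e\|^2/s$. So $V_0$ is equivalent to $\|z\|^2$, and so is $V$ when $\theta$ is small.

Write $Sz=(e',v')$ and put
$$t=Je,\qquad t'=Je',\qquad \bar t=(t+t')/2,\qquad \Delta=e'-e.$$
Then $\Delta=-sJ^T(v+t)$ and $v'=v+at'$. Consequently,
$$\frac{\|e'\|^2-\|e\|^2}{s}=-\langle t+t',v+t\rangle,\qquad \frac{\|v'\|^2-\|v\|^2}{a}=2\langle v,t'\rangle+a\|t'\|^2,$$
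and
$$\langle v',t'\rangle-\langle v,t\rangle=\langle v,t'-t\rangle+a\|t'\|^2. \tag{3}$$
Combining these identities gives $V_0(Sz)-V_0(z)=-2\|\bar t\|^2$.

Next we use the relations
$$t=\bar t-J\Delta/2,\qquad t'=\bar t+J\Delta/2,\qquad J^Tv=-\Delta/s-J^Tt. \tag{4}$$
They show that the right side of (3) equals
$$-\frac{\|\Delta\|^2}{s}+\frac{2+a}{4}\|J\Delta\|^2+(a-1)\langle\bar t,J\Delta\rangle+a\|\bar t\|^2 .$$
By Assumption 2 and Young's inequality, this is at most $-\gamma\|\Delta\|^2/(2s)+C\|\bar t\|^2$.

Since $V=V_0+\theta\langle v,Je\rangle$, a small $\theta$ gives
$$V(Sz)-V(z)\le-c(\|\bar t\|^2+\|\Delta\|^2).$$
Finally, (4) implies $Q(z)\le C(\|\bar t\|^2+\|\Delta\|^2)$. ∎

## Proof of Theorem 1

We prove the three properties in turn. For the first two, we omit the index $k$ and write a superscript $+$ for $k+1$. We may assume $\rho\ge H$, so that $\|d\|\le\|e\|_\infty$.

**Proof of Property 1.** Take $V$ from Lemma 2. Because $V$ is quadratic,
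$$V(z^+)=V(Sz)+\langle\nabla V(Sz),F\rangle+V(F).$$
The gradient $\nabla V(z)$ differs from $(2e/s,2v/a)$ by a vector of norm at most $C\sqrt Q$. Since $\|Sz-z\|\le C\sqrt Q$, the same is true of $\nabla V(Sz)$. Moreover,
$$\langle(2e/s,2v/a),F\rangle=-2\langle e,d\rangle-2\langle e,w\rangle-2\langle Je,n\rangle+2\langle J^Tv,p\rangle+2\langle v,n^+\rangle .$$

Put $Y=\|d\|+\|w\|+\|n\|+\|n^+\|$, so that $\|F\|\le CY$. The third and fourth terms above are at most $C\sqrt Q\,Y$ in absolute value. Lemma 2 and Young's inequality therefore give
$$V(z^+)\le V(z)-cQ-2\langle e,d\rangle+C\|d\|^2+CN .$$

A convex function with an $H$-Lipschitz gradient satisfies
$$\langle u-u',\nabla R(u)-\nabla R(u')\rangle\ge|\nabla R(u)-\nabla R(u')|^2/H$$
[20, Theorem 2.1.5]. Thus $\langle e,d\rangle\ge(\rho/H)\|d\|^2$. For $\rho\ge CH$, one of the two copies of this term absorbs $C\|d\|^2$. ∎

**Proof of Property 2.** On the ball of radius $t$ around $h^*_{l-1}$, the map $u\mapsto f_l(u)-A_lu$ is $o_l(t)$-Lipschitz. Hence, for $l\ge2$,
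$$|n_l|\le o_l(|e_{l-1}|)\,|e_{l-1}|,\qquad |w_{l-1}|\le o_l(|e_{l-1}|)\,|\mu_l|, \tag{5}$$
while $n_1=0$ and $w_L=0$. The first bound also holds for $n^+$, with $e^+$ in place of $e$.

In both cases of Assumption 3 we have $o_l(|e_{l-1}|)\le C$. Since $\mu=\lambda^*/\rho+v+Je+n$, it follows that $\|\mu\|\le CZ$. Then (2) gives $\|e^+\|\le CZ$. We also have
$$\|F\|_1\le C(\|d\|+\|w\|_1+\|n\|_1+\|n^+\|_1). \tag{6}$$

*Case (a).* The smallness of $Z$ ensures $\|e^+\|\le\delta_0$, so the bound $o_l(t)\le Mt$ applies to both $e$ and $e^+$. By (5) and Cauchy–Schwarz, the last three terms of (6) are at most $CMZ^2$. This proves the bound on $\|F\|_1$.

Put $\tau=\|e\|_\infty+\sqrt Q$. Since $\sqrt Q\le CZ$, parts 1 and 2 of Lemma 1 give
$$\tau\le CZ,\qquad \tau^2\le C\min(LQ,\ Z\sqrt Q). \tag{7}$$
By (5), $\|n\|+\|w\|\le CMZ\tau\le C\tau$. Equation (2) then gives $\|e^+\|_\infty\le C\tau$, and so $\|n^+\|\le CMZ\tau$.

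The two inner products in $N$ are bounded by $M\sum_l|e_{l-1}|^2|\mu_l|$ and $M\sum_l|e^+_{l-1}|^2|v_l|$. Each of these is at most $CMZ\min(\sqrt L\,\tau^2,\ Z\tau)$. The three squared norms in $N$ obey the same bound, because $MZ\le1$ and $\tau\le CZ$. Inserting (7) proves the bound on $N$.

*Case (b).* By (5), $\|n\|+\|n^+\|+\|w\|\le CZ/L$. Hence $N\le CZ^2/L$.

For all $t\ge0$ we have $o_l(t)\le o_l(\delta)+Kt/(L\delta)$. Therefore
$$\Big(\sum_{l\ge2}o_l(|e_{l-1}|)^2\Big)^{1/2}\le\frac{\omega(\delta)}{\sqrt L}+\frac{CZ}{L\delta},$$
and likewise for $e^+$. Applying Cauchy–Schwarz to (5) and inserting the result in (6) proves the bound on $\|F\|_1$. ∎

**Proof of Property 3.** Let $P=(I-S)^{-1}$. Part 3 of Lemma 1 gives
$$\|Pu\|\le C\sqrt L\,\|u\|_1\le CL\|u\|. \tag{8}$$
For any sequence with $y^{k+1}=Sy^k+F^k$, summing over a window gives
$$(I-S)(\mathcal Ay)^k=\frac{y^k-y^{k+T_0}}{T_0}+(\mathcal AF)^k. \tag{9}$$
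Since $T_0\ge L$, we have $\|(\mathcal AF)^k\|_1\le\Phi$ for $k\le T-T_0$.

Decompose
$$z^k=S^kz^0+y^k,\qquad y^k=\sum_{i<k}S^{k-1-i}F^i.$$
On the sequence $S^kz^0$, the operator $\mathcal A$ acts as multiplication by $P(I-S^{T_0})/T_0$. By (8) and Lemma 2, this matrix has norm at most $CL/T_0$. Choose $C_0$ so that this is at most $1/2$.

For the sequence $y$, we use that $P$ commutes with $S$. For $k\le T$,
$$\|Py^k\|\le C\sum_{i<k}\|PF^i\|\le CL^{3/2}\Phi .$$
Multiplying (9) by $P$ now gives $\|(\mathcal Ay)^k\|\le C\sqrt L\,\Phi$ for $k\le T-T_0$. Further averaging preserves this bound. Hence $\tilde z=\mathcal A^{m-1}z$ satisfies
$$\|\tilde z^k\|\le C\big(2^{-m}\|z^0\|+\sqrt L\,\Phi\big)\qquad(0\le k\le T_0).$$

The sequence $\tilde z$ obeys (2) with forcing $\mathcal A^{m-1}F$. Applying (9) to it gives
$$\|(I-S)(\mathcal A^mz)^0\|_1\le\frac{\sqrt{2L}}{T_0}\big(\|\tilde z^0\|+\|\tilde z^{T_0}\|\big)+\Phi\le C\Big(\frac{2^{-m}\|z^0\|}{\sqrt L}+\Phi\Big).$$
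Part 3 of Lemma 1 completes the proof. ∎

## Proof of Theorem 3

In this proof only, constants may depend on the network, on $\rho$ and on the initial state. They do not depend on $\eta$, $\alpha$ or $k$.

The forward sweep $h_l=f_l(h_{l-1})+r_l$ defines a twice continuously differentiable inverse $h(r)$ of the residual map. Part 1 of Lemma 1 holds for every $J(h)$, so $\|J(h)^{-1}\|\le\Gamma L$.

Differentiate $h(r+tu)$ in $t$, where $\|u\|=1$. This gives
$$J(h)\dot h=u,\qquad (J(h)\ddot h)_l=D^2f_l[\dot h_{l-1},\dot h_{l-1}].$$
Hence $|\ddot h_L|\le\Gamma M\|\dot h\|^2\le\Gamma^3ML^2$. Since $R$ is convex, the second derivative of $R(h_L(r+tu))$ is at least $-\Gamma^3GML^2$. It is also bounded above. Therefore
$$\psi(r)=R(h_L(r))+(\rho/2)\|r\|^2$$
is strongly convex with a Lipschitz gradient, and $\mathcal L_\rho=\psi(r)+\langle\lambda,r\rangle$.

Let $\Theta(\lambda)=\min_r\{\psi(r)+\langle\lambda,r\rangle\}$, with minimizer $r_\lambda$. By convex conjugacy, $\Theta$ is strongly concave and has the Lipschitz gradient $\nabla\Theta(\lambda)=r_\lambda$. Its maximizer is $-\nabla\psi(0)=\lambda^*$. Define
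$$\Psi(h,\lambda)=[\mathcal L_\rho(h,\lambda)-\Theta(\lambda)]+[\Theta(\lambda^*)-\Theta(\lambda)].$$
Up to constant factors, the two brackets are comparable to $\|r(h)-r_\lambda\|^2$ and $\|r_\lambda\|^2$. Thus $\Psi$ is comparable to $\|h-h^*\|^2+\|\lambda-\lambda^*\|^2$, and its initial sublevel set is compact.

Let $(h,\lambda)$ lie in this set, and write $r=r(h)$ and $r^+=r(h^+)$. The first two derivatives of $\mathcal L_\rho$ are bounded on the unit neighborhood of the set. So for $\eta\le\eta_0$, the primal step lowers $\mathcal L_\rho$, and hence $\Psi$, by at least
$$\frac\eta2\|J(h)^T(\nabla\psi(r)+\lambda)\|^2\ge c\eta\|r-r_\lambda\|^2 .$$
Because the first bracket has decreased, we also have $\|r^+-r_\lambda\|\le C\|r-r_\lambda\|$.

The dual step changes $\Psi$ by at most
$$\alpha\|r^+\|^2-2\alpha\langle r_\lambda,r^+\rangle+C\alpha^2\|r^+\|^2=\alpha\|r^+-r_\lambda\|^2-\alpha\|r_\lambda\|^2+C\alpha^2\|r^+\|^2 .$$
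For $\alpha\le c_0\eta$ with $c_0$ small, the two steps together change $\Psi$ by at most
$$-\frac\alpha2\big(\|r-r_\lambda\|^2+\|r_\lambda\|^2\big)\le-c\alpha\Psi .$$
The iterates therefore remain in the sublevel set and converge linearly. ∎

## Proof of Theorem 4

Put $\beta=G/\rho$. At the standard start, $\|z^0\|=\|\lambda^*\|/\rho\le\Gamma\beta\sqrt L$. Property 3 therefore gives
$$\mathrm{Err}\le C(2^{-m}+\Phi/\beta). \tag{10}$$
It remains to bound $\Phi$. Recall that $T\le CmL$.

*Case (a).* We have $V(z^0)\le C_2\beta^2L$ for a constant $C_2$. Choose a constant $C_3$ and put $Z=C_3\beta\sqrt L$, so that
$$V(z^k)\le(C_2+1)\beta^2L\quad\text{implies}\quad\|z^k\|+\|\lambda^*\|/\rho\le Z .$$
By the hypothesis on $\rho$, Property 2 applies with this $Z$, and $T(MZ)^{4/3}$ is as small a constant as we wish.

Young's inequality bounds $MZ^{5/2}Q_k^{1/4}$ by a small multiple of $Q_k$ plus $C(MZ)^{4/3}Z^2$. So whenever $V(z^k)\le(C_2+1)\beta^2L$, Properties 1 and 2 give
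$$V(z^{k+1})+(\rho/H)\|d^k\|^2\le V(z^k)+C(MZ)^{4/3}Z^2\le V(z^k)+\beta^2L/T .$$
By induction, this holds for all $k<T$. Summing gives $\sum_{k<T}\|d^k\|^2\le C(H/\rho)\beta^2L$. By Cauchy–Schwarz and Property 2,
$$\Phi\le\frac CL\Big(\sqrt{T(H/\rho)\beta^2L}+TMZ^2\Big)\le C\beta\big(\sqrt{mH/\rho}+mM\beta L\big).$$
Inserting this in (10) proves (a).

*Case (b).* Put $\mathcal E_k=V(z^k)+\beta^2L$, and apply Property 2 with $Z=C\sqrt{\mathcal E_k}$. Property 1 then gives
$$\mathcal E_{k+1}+(\rho/H)\|d^k\|^2\le(1+C/L)\,\mathcal E_k .$$
Hence
$$\max_{k\le T}\mathcal E_k+\frac\rho H\sum_{k<T}\|d^k\|^2\le\exp(Cm)\,\beta^2L .$$
We may therefore use $Z=\exp(Cm)\beta\sqrt L$ in the bound on $\|F^k\|_1$ for every $k<T$. Summing over $k$ and applying Cauchy–Schwarz to the terms $\|d^k\|$ gives
$$\Phi\le\exp(Cm)\,\beta\Big(\sqrt{H/\rho}+\omega(\delta)+\frac\beta\delta\Big).$$
Inserting this in (10) proves (b). ∎
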